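# Sharp Selection Thresholds for Variable Inclusion and Shrinkage Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

VISA starts from a Lasso fit and undoes its shrinkage while allowing further variables to enter. Its known theoretical advantage over the Lasso relies on correlated predictors, yet it also wins in simulations with independent ones. We ask what VISA corrects in that case, and how much the correction is worth. For a Gaussian design with $S=p^\theta$ signal variables and $n=2\alpha S\log p$ observations, we show that VISA has the false positive exponent of the Lasso and the false negative exponent of an oracle. Put $\kappa=(1-1/\alpha)^{-1/2}$ for $\alpha>1$. In units of the universal threshold, the coefficient size needed for exact selection is $\kappa(1+\sqrt\theta)$ for the Lasso and $\kappa+\sqrt\theta$ for VISA. For equal coefficients, a separate cutoff for the secondary variables reduces it to $\max(\kappa,1+\sqrt\theta)$, and no method can go below $1+\sqrt\theta$. More generally, a scalar recursion gives the threshold for any number of cutoffs and for unequal coefficients. Additional steps at an unchanged cutoff do not move the threshold.

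*Some key words:* Variable Selection; Lasso; VISA; Phase Transition; Shrinkage Noise.

## 1 Introduction

In the linear regression model

$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,I_n),\tag{1}$$

with $p$ predictors and $p$ much larger than $n$, a basic task is to find the $S$ variables whose coefficients are non-zero. The Lasso (Tibshirani, 1996) selects and shrinks with a single parameter $\lambda$. The Relaxed Lasso (Meinshausen, 2007) undoes the shrinkage, but is confined to the variables already chosen. The VISA method of Radchenko and James (2008) also undoes the shrinkage, and meanwhile admits any variable whose covariance with the residual climbs to $\lambda$.

Lemma 1 of Radchenko and James shows that this can repair a selection error. Their example has two signal variables of very different sizes, and noise variables correlated with both. Half of their simulations, however, use independent Gaussian predictors and equal coefficients, and VISA does better there too. In one such setting it averages 2.97 false positives against 3.88 for the Relaxed Lasso, with nearly equal false negatives. The lemma does not explain this. They also leave open whether further steps, or a third tuning parameter, would be worthwhile. We determine the asymptotic value of VISA, and of both extensions, for independent predictors.

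Much is known about other methods on this design. Wainwright (2009) showed that the Lasso needs $n\approx2S\log p$ for exact selection, and determined the required coefficient size up to a constant; see also Dossal *et al.* (2012). Fletcher and Rangan (2012) and Joseph (2013) showed that the same sample size suffices for orthogonal matching pursuit as the signal-to-noise ratio diverges. Genovese *et al.* (2012) and Ji and Jin (2012) found the optimal constant in the coefficient size when $n$ exceeds $S$ by a power of $p$, and Roy *et al.* (2022) did so for $S=O(\log p)$. The bounds for the split-sample method of Ndaoud and Tsybakov (2020) have the optimal order, but approach the optimal constant only as $n/(S\log p)\to\infty$. Guarantees for other multi-stage methods (Liu *et al.*, 2012; Zhang, 2013) do not have sharp constants. We work with $n$ proportional to $S\log p$. There the Lasso's bias inflates the noise level by a constant factor, an effect that Su *et al.* (2017) call shrinkage noise, and the methods differ only through constants.

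We obtain three results. First, we compute the exponents of VISA's expected numbers of false positives and false negatives. Second, we find its threshold for exact selection with any number of cutoffs, together with a matching converse. With two cutoffs VISA attains the information-theoretic constant at a finite value of $n/(S\log p)$, without sample splitting or a final thresholding step. The published polynomial-time results known to us attain this constant only when that ratio diverges. Third, we show that the Dantzig selector version of VISA succeeds above the same threshold as the LARS version.

Section 2 defines the algorithms and Section 3 states the results. Section 4 discusses their limits. Proofs are in the appendices.

## 2 Methodology

### 2.1 VISA With Several Cutoffs

Write $x_j$ for the $j$th column of $X$, $r=Y-X\hat\beta$ for the residual, and $c_j=x_j^\top r$. A *schedule* is a sequence of cutoffs $\lambda_1\ge\dots\ge\lambda_q>0$. The algorithm maintains a boundary $\Lambda$ and a *model* $\mathcal A$. Coefficients outside $\mathcal A$ are zero, and those inside are determined by prescribing the covariances $c_{\mathcal A}$. A variable joins $\mathcal A$ permanently as soon as $|c_j|=\Lambda$, and is then held on the boundary until it is swept.

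1. Start at the minimizer of $\frac12\|Y-X\tilde\beta\|^2+\lambda_1\|\tilde\beta\|_1$, with $\Lambda=\lambda_1$, $\mathcal A=\{j:|c_j|=\lambda_1\}$ and $k=1$.
2. (*Sweep $k$.*) Take the variables now on the boundary and reduce their $|c_j|$ to zero at unit speed. Keep these covariances at zero thereafter.
3. If $k<q$, lower $\Lambda$ to $\lambda_{k+1}$ at unit speed, increase $k$ by one, and return to step 2.

The path stops if $X_{\mathcal A}$ loses full column rank. The schedule $(\lambda,\lambda)$ is the algorithm VISA$_L$ of Radchenko and James, whose two sweeps treat the primary and secondary variables. Their suggested four step procedure is $(\lambda,\lambda,\lambda)$. We formalize their suggested third tuning parameter as the schedule $(\lambda_1,\lambda_2)$. The Lasso model is the set $\mathcal A$ in step 1, which is also the set of variables that the Relaxed Lasso refits.

### 2.2 The Dantzig Version

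VISA$_D$ starts from the Dantzig selector (Candes and Tao, 2007). For $s\in[0,2\lambda]$ it minimizes $\|\tilde\beta\|_1$ subject to $|x_j^\top(Y-X\tilde\beta)|\le w_j$ for all $j$. Here $w_j=(\lambda-s)_+$ on $\mathcal A_1$, $w_j=\min(\lambda,2\lambda-s)$ on $\mathcal A_2$, and $w_j=\lambda$ elsewhere. The sets $\mathcal A_1$ and $\mathcal A_2$ consist of the variables with $|c_j|=\lambda$ at $s=0$ and at $s=\lambda$, respectively.

### 2.3 Asymptotic Framework

The entries of $X$ are independent $N(0,1/n)$ variables, independent of $\varepsilon$, so the columns have norm close to one. Let $\mathcal T$ be the support of $\beta$, $S=|\mathcal T|$ and $L=\sqrt{2\log p}$. As $p\to\infty$ we assume

$$\frac{\log S}{\log p}\to\theta\in(0,1),\qquad \frac{n}{2S\log p}\to\alpha\in(0,\infty).\tag{2}$$

The values $|\beta_j|/L$, $j\in\mathcal T$, lie in a fixed interval $[b,M]$ with $b>0$. Their empirical distribution converges to the law of a random variable $B$, whose support has left endpoint $b$. The signs are arbitrary.

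## 3 Theoretical Results

### 3.1 False Positives and False Negatives

Let FP be the number of noise variables in a method's final model, and FN the number of signal variables outside it.

**Theorem 1** *Let $\lambda=\ell L$ and $\tau^2=1+\ell^2/\alpha$. Suppose that $0<\ell<b$ and $\ell^2/\tau^2>1-\theta$. Then*

$$\begin{aligned}\text{Lasso:}&\quad E\,\mathrm{FP}=p^{1-\ell^2/\tau^2+o(1)},&E\,\mathrm{FN}&=p^{\theta-(b-\ell)^2/\tau^2+o(1)},\\ \text{VISA}_L\text{:}&\quad E\,\mathrm{FP}=p^{1-\ell^2/\tau^2+o(1)},&E\,\mathrm{FN}&=p^{\theta-(b-\ell)^2+o(1)}.\end{aligned}$$

The two assumptions make both error counts polynomially smaller than $S$. The last exponent is that of an oracle who subtracts the true contribution of all other variables from $Y$, and then compares the covariance of $x_j$ with $\lambda$. It follows that VISA with a slightly larger $\ell$ makes polynomially fewer errors of *both* kinds than the Lasso at $\ell$.

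The following heuristic explains the asymmetry. At time $s$ of the first sweep, a variable outside the model has

$$c_j\approx\beta_j+Z_1+(1-s/\lambda)Z_2,$$

where $Z_1\sim N(0,1)$ comes from $\varepsilon$ and $Z_2\sim N(0,\ell^2/\alpha)$ is shrinkage noise. A noise variable is admitted if $|c_j|$ is large at some time, so the noisiest point of the path governs the false positives. A signal variable is missed only if $|c_j|$ is small at all times, so the quietest point governs the false negatives.

### 3.2 Exact Selection

Define

$$V(u,v)=1+\alpha^{-1}E\big[\min(B,u)^2\,1\{B<v\}\big].$$

This will be the residual variance when the boundary is at $uL$ and the coefficients above $vL$ have been swept. The ratio $V(u,v)/u^2$ decreases strictly and continuously in $u$, from $\infty$ to $0$. Hence

$$\kappa_0=\infty,\qquad \kappa_m^2=V(\kappa_m,\kappa_{m-1})\tag{3}$$

defines a unique positive sequence. Since $V$ is non-decreasing in $v$, we have $\kappa_1\ge\kappa_2\ge\dots\ge1$.

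**Theorem 2** *Fix $m\ge1$.*

1. *Suppose that $b>\kappa_m+\sqrt\theta$ and that none of $\kappa_1,\dots,\kappa_{m-1}$ is an atom of $B$. Then there is a schedule $(\lambda_1,\dots,\lambda_m,\lambda_m)$ for which, with probability tending to one, the model is $\mathcal T$ at the end of sweep $m$ and the path ends at the least squares fit on $\mathcal T$.*
2. *Suppose that $b<\kappa_m+\sqrt\theta$. Then, for every fixed $q$ and $C$, the probability that the model equals $\mathcal T$ anywhere on the path is $O(p^{-C})$, uniformly over schedules with $q$ sweeps and at most $m$ distinct cutoffs.*

By a union bound, part 2 also applies when the cutoffs are chosen from a fixed grid of polynomial size, whether by validation or by an oracle. Thus the threshold depends on the number of distinct cutoffs, and repeating a sweep does not change it. Recursions for the remaining interference, similar in spirit to (3), appear in the study of stagewise matching pursuit (Donoho *et al.*, 2012) and of successive decoding (Joseph and Barron, 2014).

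For comparison we need two benchmarks. Put $\kappa=(1-1/\alpha)^{-1/2}$ if $\alpha>1$, and $\kappa=\infty$ otherwise. The first benchmark supplies the constant in the analysis of Wainwright (2009). The second is the familiar bound of Genovese *et al.* (2012) and Ji and Jin (2012). We prove both under (2) for completeness.

**Proposition 1**

1. *If $b>\kappa(1+\sqrt\theta)$, the Lasso selects $\mathcal T$ for a suitable $\lambda$, with probability tending to one. If $b<\kappa(1+\sqrt\theta)$, then with probability tending to one no $\lambda>0$ selects $\mathcal T$.*
2. *If $\mathcal T$ is uniformly random, all non-zero coefficients equal $bL$, and $b<1+\sqrt\theta$, then every method fails to select $\mathcal T$ with probability tending to one.*

We say that a method has threshold $b^*$ if it succeeds for $b>b^*$ and fails for $b<b^*$, in the senses above.

**Corollary 1** *For coefficients of equal size, the thresholds are*

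$$\begin{array}{ll}\kappa\,(1+\sqrt\theta)&\text{for the Lasso,}\\[2pt] \kappa+\sqrt\theta&\text{for VISA}_L\text{, with or without further sweeps at the same cutoff,}\\[2pt] \max(\kappa,\,1+\sqrt\theta)&\text{for VISA}_L\text{ with two or more cutoffs.}\end{array}$$

*The first two thresholds hold for every law of $B$, and exceeding the third is sufficient for every law of $B$.*

In particular, two cutoffs are optimal among all methods once $\alpha\ge\{1-(1+\sqrt\theta)^{-2}\}^{-1}$. Table 1 evaluates the formulas.

| $\alpha$ | Lasso | VISA | VISA, two cutoffs | Lower bound for all methods |
|---|---|---|---|---|
| 9/8 | 4.5 | 3.5 | 3 | 1.5 |
| 4/3 | 3 | 2.5 | 2 | 1.5 |
| 9/5 | 2.25 | 2 | 1.5 | 1.5 |

Table 1: *Thresholds for $b$ with equal coefficients and $\theta=1/4$.*

With equal coefficients, no schedule succeeds when $n\le2S\log p$. Unequal sizes are known to help sequential methods that are told their order (Fletcher *et al.*, 2012). The next result gives the exact extent to which they can help VISA, which is not told the order.

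**Corollary 2** *If $\alpha\le1/m$, then VISA$_L$ with $m$ cutoffs fails for every law of $B$. If $\alpha>1/m$, then it succeeds for some law of $B$.*

So the third tuning parameter lowers the smallest workable sample size from $2S\log p$ to $S\log p$, and no further.

### 3.3 Exact Selection by the Dantzig Version

**Theorem 3** *Let $\lambda=\ell L$ with $\kappa<\ell<b-\sqrt\theta$. With probability tending to one, the VISA$_D$ solutions at $s=0,\lambda,2\lambda$ are unique, the solution at $s=\lambda$ has support $\mathcal T$, and the solution at $s=2\lambda$ is the least squares fit on $\mathcal T$.*

Hence, for $\kappa+\sqrt\theta<b<\kappa(1+\sqrt\theta)$, both versions of VISA find the correct model although no point of the Lasso path does.

## 4 Discussion

With independent predictors, VISA recovers the variables that the Lasso's own shrinkage has hidden. With one cutoff it removes shrinkage noise from the false negatives, but must keep the cutoff high enough to withstand that noise at the start. A second cutoff lets the boundary fall once the noise is gone. For equal coefficients nothing is gained from a third.

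The results have three limits. The VISA$_L$ path can jump as the cutoffs vary, and our converse covers polynomial grids of cutoffs, not the whole continuum at once. For VISA$_D$, which can drop variables, we have proved sufficiency only. Finally, the results are asymptotic, so they identify a mechanism without predicting its size in small simulations.

## A Preliminary Lemmas

By symmetry we take $\beta_j>0$ on $\mathcal T$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(p^{-C})$ for every $C$. Our bounds are uniform in the indices involved, so polynomially many such events may be intersected. We often use $\Pr(N(0,1)>aL)=p^{-a^2+o(1)}$ for $a\ge0$. In this appendix $q$ is fixed and $\lambda_1=O(L)$, so the path has duration $O(L)$. Note that $n\asymp SL^2$.

We combine two established devices: running an algorithm on the true variables alone (Tropp and Gilbert, 2007; Wainwright, 2009), and leaving out one column (see, for example, Javanmard and Montanari, 2018).

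The *run on $U$* is the algorithm applied to $(X_U,Y)$. A variable $j\notin U$ *touches* this run if $|x_j^\top r(t)|\ge\Lambda(t)$ at some time $t$.

**Lemma 1** *Let $U\subset U'$. Up to any given time, the run on $U'$ admits no member of $U'\setminus U$ if and only if none of them touches the run on $U$. In that case the runs agree.*

**Proof:** Under either condition, the Lasso optimality conditions show that the runs have the same starting point. They then follow the same equations until a member of $U'\setminus U$ reaches the boundary. ∎

We consider sets $U$ for which $K=\mathcal T\setminus U$ has bounded size and $|U\setminus\mathcal T|\le S/L^2$. Put $G_U=X_U^\top X_U$, let $\Pi_U$ be the projection onto the span of $X_U$, and let $e=Y-X_U\beta_U=\varepsilon+X_K\beta_K$. Call $U$ *regular* if, for a large constant $C_0$,

$$\|G_U-I\|\le C_0/L,\qquad\|\Pi_Ue\|^2\le C_0S,\qquad\big|\|e\|^2-n\big|\le S.\tag{4}$$

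W.o.p. all these sets are regular. Indeed, there are at most $\exp\{S/2+o(S)\}$ of them. For a fixed $U$, the singular values of $X_U$ lie within $\sqrt{|U|/n}+t$ of one with probability at least $1-2\exp(-nt^2/2)$ (Davidson and Szarek, 2001). Also, $e\sim N(0,(1+\|\beta_K\|^2/n)I)$ is independent of $X_U$. Together with chi-squared tail bounds, these facts show that the first two inequalities fail with probability $O(\exp(-S))$. The third depends only on $K$ and holds w.o.p.

**Lemma 2** *For the run on a regular set $U$, with $c=X_U^\top r$, the following hold uniformly in time.*

*(a) We have $(I-\Pi_U)r=(I-\Pi_U)e$, $\|\Pi_Ur\|\le2\lambda_1\sqrt S$ and $\|r'\|\le2\sqrt S$. Moreover,*
$$\|r-e-X_Uc\|=O(\sqrt S),\qquad\|r\|^2=n+\|c\|^2+o(n).$$

*(b) All but $O(S/L)$ of the variables $i\in U$ are* typical, *meaning that $|\hat\beta_i+c_i-\beta_i|\le\sqrt L$ at all times.*

*(c) A typical variable is in the model once $\Lambda\le\beta_i-\sqrt L$, and outside it while $\Lambda>\beta_i+\sqrt L$. It satisfies $|c_i|\le\min(\Lambda,\beta_i+\sqrt L)$ throughout, and $|c_i(0)-\min(\beta_i,\lambda_1)|\le\sqrt L$.*

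**Proof:** Any fit on $U$ has $r=(I-\Pi_U)e+X_UG_U^{-1}c$, and here $\|c\|\le\lambda_1|U|^{1/2}$. Along the path, $r'=X_{\mathcal A}G_{\mathcal A}^{-1}c'_{\mathcal A}$, where the entries of $c'_{\mathcal A}$ lie in $\{0,\pm1\}$. Part (a) now follows from (4).

For (b), put
$$\zeta=\hat\beta+c-\beta_U=G_U^{-1}X_U^\top e+(I-G_U^{-1})c.$$
Then $\|\zeta(0)\|=O(\sqrt S)$ and $\|\zeta'\|=O(\sqrt S/L)$. By Minkowski's inequality,
$$\Big(\sum_i\sup_t\zeta_i(t)^2\Big)^{1/2}\le\|\zeta(0)\|+\int\|\zeta'\|\,dt=O(\sqrt S),$$
which gives (b).

For (c), a typical variable outside the model has $|c_i-\beta_i|\le\sqrt L$ and $|c_i|<\Lambda$. At the moment of admission, $\hat\beta_i$ is zero or has the sign of $c_i$, so $\Lambda=|c_i|\le\beta_i+\sqrt L$. Afterwards $|c_i|$ cannot increase. Finally, at the Lasso solution $c_i$ equals $\hat\beta_i+c_i$ truncated to $[-\lambda_1,\lambda_1]$. ∎

The atypical variables contribute only $O(SL)=o(n)$ to $\|c\|^2$.

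**Lemma 3** *Let $g$ be a centered Gaussian vector with covariance at most $I/n$. Let $d(t)$ be a fixed Lipschitz path with duration $O(L)$ and speed $O(\sqrt S)$. For fixed $a,\eta>0$,*
$$\Pr\big(|g^\top d(t)|\ge aL\|d(t)\|/\sqrt n+\eta L\ \text{ for some }t\big)=O(p^{-a^2}).$$
*In particular, if $\sup_t\|d(t)\|=o(\sqrt n)$, then $\sup_t|g^\top d(t)|=o(L)$ w.o.p.*

**Proof:** Divide time into $O(1/\delta)$ intervals of length at most $\delta L$. At each left endpoint, $|g^\top d|>aL\|d\|/\sqrt n$ has probability at most $2p^{-a^2}$. Within an interval, $\|d\|/\sqrt n$ changes by $O(\delta)$, and $g^\top d$ changes by at most $J=\int|g^\top d'|\,dt$. Each $g^\top d'(t)$ has variance $O(L^{-2})$, so Jensen's inequality gives $E\exp\{J^2/(C\delta^2)\}\le2$ for a constant $C$. For small fixed $\delta$ this yields $\Pr(J\ge\eta L/2)\le2p^{-a^2}$, and the bound follows. The last claim holds because $a$ and $\eta$ are arbitrary. ∎

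**Lemma 4** *Fix $K\subset\mathcal T$ of bounded size, and let $j$ belong to $K$ or be a noise variable. Let $\mathcal F$ be generated by $Y$ and the columns outside $K\cup\{j\}$. Let $U\not\ni j$ be $\mathcal F$-measurable, with $\mathcal T\setminus U=K$. On the event that $U$ is regular, the following hold conditionally on $\mathcal F$ for the run on $U$.*

*(a) $x_j^\top r(t)$ is normal with mean $\beta_j+O(1)$ and variance $1+\|c(t)\|^2/n+o(1)$.*

*(b) It is the sum of the independent terms $Z=x_j^\top(I-\Pi_U)e$ and $W(t)=x_j^\top\Pi_Ur(t)$. Here $Z$ is normal with mean $\beta_j+O(1)$ and variance $1+o(1)$. For each $\eta>0$ there is a $\nu>0$, not depending on $|K|$, such that $\Pr(\sup_t|W(t)|\ge\eta L)=O(p^{-\nu})$.*

*(c) If $d$ is $\mathcal F$-measurable and $\|d\|=o(\sqrt n)$, then $x_j^\top d=o(L)$ w.o.p.*

**Proof:** The field $\mathcal F$ is generated by $e$ and by columns independent of $(x_j,e)$. Gaussian conditioning gives
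$$x_j=\gamma e+g,\qquad\gamma=\frac{\beta_j}{n+\|\beta_K\|^2},\qquad g\sim N\Big(0,\frac{1-\gamma\beta_j}{n}I\Big),\tag{5}$$
with $g$ independent of $\mathcal F$. By (4) and Lemma 2(a), $\gamma\|(I-\Pi_U)e\|^2=\beta_j+O(1)$ and $\gamma e^\top\Pi_Ur=O(1)$. This gives the means, and the variances follow from the same two results. The terms $Z$ and $W$ depend on orthogonal projections of $g$, so they are independent. For the bound on $W$, apply Lemma 3 to $\Pi_Ur$ with a small $a$, using $\|\Pi_Ur\|\le2\lambda_1\sqrt S$. Part (c) is immediate from (5). ∎

## B Proof of Theorem 1

Fix $j$ and put $e=\varepsilon+\beta_jx_j$. We first describe the run on all columns except $j$.

Let $v=\lambda\sum_{i\in\mathcal T\setminus\{j\}}x_i$. W.o.p. the Gram matrix of $e/\sqrt n$ and $v/\sqrt n$ is $\mathrm{diag}(1,\ell^2/\alpha)+o(1)$. Let $F$ be the set of noise variables $i\ne j$ with
$$\max\{|x_i^\top e|,\ |x_i^\top(e+v)|\}\ge(\ell-\eta)L,$$
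where $\eta>0$ is small enough that $(\ell-\eta)^2/\tau^2>1-\theta$. Given $e$ and $v$, the size of $F$ is binomial, with mean polynomially smaller than $S$. So w.o.p. $|F|\le S/L^2$, and $U=(\mathcal T\setminus\{j\})\cup F$ is regular.

In the run on $U$, every typical signal variable is primary, because $\ell<b$, and has $c_i(t)=(\lambda-t)_+$. There are only $o(S)$ other variables in $U$. By Lemma 2(a),
$$r(t)=e+(1-t/\lambda)_+\,v+d(t),\qquad\sup_t\|d(t)\|=o(\sqrt n),\tag{6}$$
and $d$ has speed $O(\sqrt S)$.

Now let $i\notin F\cup\{j\}$ be a noise variable. By convexity, the first two terms of (6) contribute less than $(\ell-\eta)L$ to $|x_i^\top r(t)|$. The projection of $x_i$ on the span of $e$ and $v$ has norm $O(L/\sqrt n)$, so it contributes $o(L)$ to $x_i^\top d(t)$. Condition on $Y$, on these projections for all noise columns other than $j$, and on $X_U$. The orthogonal part of $x_i$ remains a centered Gaussian vector, and by Lemma 3 it contributes $o(L)$ w.o.p. Hence $i$ does not touch the run. By Lemma 1, w.o.p. the run on all columns except $j$ is the run on $U$.

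On that event, Lemma 1 shows that $j$ belongs to the Lasso model exactly when $|x_j^\top r(0)|\ge\lambda$, and to the VISA$_L$ model exactly when it touches this run. We apply Lemma 4 with $K=\mathcal T\cap\{j\}$. The variance in Lemma 4(a) is $\tau^2+o(1)$ at $t=0$, at most $\tau^2+o(1)$ at all times, and $1+o(1)$ at $t=\lambda$.

A noise variable therefore enters the Lasso model with probability $p^{-\ell^2/\tau^2+o(1)}$. The probability for VISA$_L$ is at least as large, and Lemma 3 shows that it has the same exponent.

For a signal variable, put $\Delta_j=\beta_j/L-\ell$. The Lasso misses it with probability $p^{-\Delta_j^2/\tau^2+o(1)}$. VISA$_L$ misses it only if $|x_j^\top r(\lambda)|<\lambda$, which has probability $p^{-\Delta_j^2+o(1)}$. Conversely, VISA$_L$ misses it whenever $|Z|<(\ell-\eta)L$ and $\sup_t|W(t)|<\eta L$. By Lemma 4(b) this has probability $p^{-(\Delta_j+\eta)^2+o(1)}$, for arbitrarily small $\eta$.

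It remains to sum over $j$. Every $\Delta_j$ is at least $b-\ell$, and a positive fraction of them lie within any fixed distance of $b-\ell$. ∎

## C Proof of Theorem 2

**Part 1.** If two consecutive terms of (3) agree, the sequence is constant from there on, and we may use fewer cutoffs and repeat the last one. So assume $\kappa_1>\dots>\kappa_m$. Choose $\ell_m,\dots,\ell_1$ in that order, with $\ell_k$ slightly above $\kappa_k$ and not an atom of $B$. Since $V(u,\cdot)$ is continuous at $\kappa_1,\dots,\kappa_{m-1}$, we can arrange that, with $\ell_0=\infty$,
$$\ell_1>\dots>\ell_m,\qquad\ell_m<b-\sqrt\theta,\qquad V(\ell_k,\ell_{k-1})<\ell_k^2\quad(k\le m).\tag{7}$$
Take $\lambda_k=\ell_kL$ and consider the run on $\mathcal T$.

After sweep $k-1$, every typical variable with $\beta_i\ge\lambda_{k-1}+\sqrt L$ has $c_i=0$. Lemma 2 then gives
$$\|r\|^2/n\le V(\Lambda/L,\ell_{k-1})+o(1),$$
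and for $k=1$ this holds from the start. By (7) and the monotonicity of $V(u,v)/u^2$, there are $a>1$ and $\eta>0$ such that $\Lambda\ge aL\|r\|/\sqrt n+\eta L$ at all times. The noise columns are independent of this run. By Lemma 3, the probability that any of them touches it is $O(p^{1-a^2})\to0$.

Next fix $j\in\mathcal T$ and consider the run on $\mathcal T\setminus\{j\}$. Since $\ell_m<b$, all typical variables have been swept by the end of sweep $m$, so $\|c\|^2=o(n)$ at that time. By Lemma 4(a), the probability that $j$ has not touched the run by then is at most $p^{-(b-\ell_m)^2+o(1)}=o(1/S)$. A union bound and Lemma 1 show that the full run has model $\mathcal T$ from the end of sweep $m$ onward, with probability tending to one. The final sweep makes $X_{\mathcal T}^\top r=0$.

**Part 2.** Fix $C$. Since $\|\beta\|^2=O(n)$ and $\|\beta\|_\infty=O(L)$, there is an $M'$ with $\Pr(\|X^\top Y\|_\infty\ge M'L)=O(p^{-C})$. Outside this event, replacing each $\lambda_k$ by $\min(\lambda_k,M'L)$ does not change the models visited. By passing to subsequences, it therefore suffices to treat schedules for which every $\lambda_k/L$ has a finite limit.

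Fix $u$ with $(b-\sqrt\theta)_+<u<\kappa_m$. If the path reaches the model $\mathcal T$, then up to that time it agrees with the run on $\mathcal T$, and no noise variable has touched that run. So it is enough to prove that the following hold w.o.p.

(I) If $\Lambda$ ever falls to $uL$ or below, a noise variable touches the run on $\mathcal T$ no later than the first such time.

(II) While $\Lambda\ge uL$, the run on $\mathcal T$ has not admitted all of $\mathcal T$.

*Proof of (I).* Discard the cutoffs after the first one that is at most $uL$, and replace that one by $uL$ unless it is $\lambda_1$. The path is unchanged up to the time in question. Along a further subsequence, let $u_1>\dots>u_{m'}$ be the distinct limits of the remaining $\lambda_k/L$, and put $u_0=\infty$. Then $m'\le m$ and $u_{m'}\le u<\kappa_{m'}$. Let $i$ be the first index with $u_i<\kappa_i$, so that $u_{i-1}\ge\kappa_{i-1}$.

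Consider the start of the first sweep whose scaled cutoff tends to $u_i$. For any fixed $\eta>0$, Lemma 2(c) shows that a typical variable with $\beta_j<(u_{i-1}-\eta)L$ has not yet been swept. It is on the boundary or outside the model, so $|c_j|\ge\min(\Lambda,\beta_j-\sqrt L)$. Letting $\eta\to0$ gives
$$\|r\|^2/n\ge V(u_i,u_{i-1})-o(1)\ge V(u_i,\kappa_{i-1})-o(1).$$
Moreover $V(u_i,\kappa_{i-1})>u_i^2$, because $u_i<\kappa_i$. Given the run, the noise covariances are independent $N(0,\|r\|^2/n)$ variables. Each exceeds $\Lambda+1$ with probability at least $p^{-1+\delta}$, for some $\delta>0$. So w.o.p. one of them does.

*Proof of (II).* Restrict all runs to the times at which $\Lambda\ge uL$. Choose $a\in(0,\sqrt\theta)$ and $\eta>0$ with $|b-a|+3\eta<u$. Call $j\in\mathcal T$ *unlucky* if
$$\beta_j\le(b+\eta)L\qquad\text{and}\qquad -x_j^\top\varepsilon/L\in[a,a+\eta].$$
Given $\varepsilon$, these events are independent. So w.o.p. the number $N$ of unlucky variables is at least $Sp^{-a^2-o(1)}$, which grows polynomially.

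Fix an integer $k$ and a tuple $(j_1,\dots,j_k)$ of distinct members of $\mathcal T$. Put $K_i=\{j_i,\dots,j_k\}$ and $U_i=\mathcal T\setminus K_i$. Let $\mathcal F_i$, $Z_i$ and $W_i$ be given by Lemma 4 for the variable $j_i$ and the run on $U_i$. Take $\nu$ from Lemma 4(b), and choose $\delta\in(0,a)$ with $a^2-(a-\delta)^2<\nu/2$. Define
$$E_i=\Big\{U_i\text{ is regular},\quad Z_i\le\beta_{j_i}-(a-\delta)L,\quad\sup_t|W_i(t)|\ge\eta L\Big\}.$$
The fields $\mathcal F_i$ increase, and $E_i\in\mathcal F_{i+1}$ for $i<k$. By the independence of $Z_i$ and $W_i$,
$$\Pr(E_i\mid\mathcal F_i)\le p^{-a^2-\nu/2+o(1)}.$$
Hence the number $Q$ of tuples satisfying all of $E_1,\dots,E_k$ has
$$EQ\le\big(Sp^{-a^2-\nu/2+o(1)}\big)^k.\tag{8}$$

On the other hand, with $e_i=\varepsilon+X_{K_i}\beta_{K_i}$, w.o.p. we have for all tuples
$$Z_i=x_{j_i}^\top\varepsilon+x_{j_i}^\top X_{K_i}\beta_{K_i}-x_{j_i}^\top\Pi_{U_i}e_i=x_{j_i}^\top\varepsilon+\beta_{j_i}+o(L),$$
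by (4) and Lemma 4(c). If $j_i$ is unlucky, it follows that $Z_i\le\beta_{j_i}-(a-\delta)L$ and $|Z_i|\le(u-\eta)L$. If it also touches the run on $U_i$, then $E_i$ holds.

Suppose that the run on $\mathcal T$ admits every variable. By Lemma 1, every non-empty $K\subset\mathcal T$ then has a member that touches the run on $\mathcal T\setminus K$. Thus every set of $k$ unlucky variables can be ordered so that each $j_i$ touches the run on $U_i$. This gives $Q\ge\binom Nk$. By (8) and Markov's inequality, that has probability at most $p^{-k\nu/2+o(1)}$. Since $k$ is arbitrary and $\nu$ does not depend on it, (II) follows. ∎

## D Proofs of Proposition 1 and the Corollaries

For $u\le b$ we have $V(u,\infty)=1+u^2/\alpha$. Therefore
$$\kappa_1=\kappa\ \text{ if }b\ge\kappa,\qquad\kappa_1>b\ \text{ if }b<\kappa.\tag{9}$$

**Proposition 1, part 1.** For sufficiency, take $\ell$ slightly above $\kappa$. Then $\tau<\ell$ and $\ell+\tau\sqrt\theta<b$, so both Lasso exponents in Theorem 1 are negative.

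For necessity, (9) gives $b<\kappa_1(1+\sqrt\theta)$. Let $r_U$ be the residual of the Lasso on $U$ at $\lambda$. Selecting $\mathcal T$ requires
$$|x_j^\top r_{\mathcal T}|\le\lambda\quad(j\notin\mathcal T),\qquad|x_j^\top r_{\mathcal T\setminus\{j\}}|\ge\lambda\quad(j\in\mathcal T).\tag{10}$$
As in Appendix C we may assume $\lambda\le M'L$. On regular sets these residuals are $2\sqrt S$-Lipschitz in $\lambda$. Using a grid of spacing $1/p$, it suffices to show that, for any deterministic sequence with $\lambda/L\to\ell$, w.o.p. one inequality in (10) fails by at least one. For $\ell<\kappa_1$, this was shown in the proof of (I).

For $\ell\ge\kappa_1$, put $\tau^2=V(\ell,\infty)\ge\kappa_1^2$, so that $b<\ell+\tau\sqrt\theta$. Choose $a\in(0,\tau\sqrt\theta)$ and $\eta>0$ with $|b-a|+3\eta<\ell$. Take a set $\mathcal T_0$ of $\lfloor S/L\rfloor$ signal variables with $\beta_j\le(b+\eta)L$, and put
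$$v=\varepsilon+\sum_{i\in\mathcal T\setminus\mathcal T_0}\min(\beta_i,\lambda)\,x_i.$$
This vector is independent of $X_{\mathcal T_0}$, and $\|v\|^2/n=\tau^2+o(1)$ w.o.p. So w.o.p. some $j\in\mathcal T_0$ has $-x_j^\top v/L\in[a,a+\eta]$. For every $j\in\mathcal T_0$, the vector $r_{\mathcal T\setminus\{j\}}-\beta_jx_j-v$ is a function of $(Y,X_{\mathcal T\setminus\{j\}})$, and has norm $o(\sqrt n)$ by Lemma 2. Lemma 4(c) gives $x_j^\top r_{\mathcal T\setminus\{j\}}=\beta_j+x_j^\top v+o(L)$ w.o.p., simultaneously for all $j\in\mathcal T_0$. For the chosen $j$, this is less than $\lambda-1$ in absolute value.

**Proposition 1, part 2.** The Bayes rule minimizes $\|Y-bL\sum_{j\in D}x_j\|^2$ over sets $D$ of size $S$. Start from $D=\mathcal T$, and exchange the signal variable having the smallest $x_i^\top\varepsilon$ for the noise variable having the largest. These two values are $-(\sqrt\theta+o_P(1))L$ and $(1+o_P(1))L$. The criterion changes by $2bL^2(b-1-\sqrt\theta+o_P(1))$, which is negative with probability tending to one. ∎

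**Corollary 1.** The first two thresholds follow from Proposition 1, Theorem 2 and (9). If $b>\kappa$, then $\kappa_1=\kappa$ is not an atom of $B$, and $\kappa_2=1$. If $B\equiv b<\kappa$, then $\kappa_m=\kappa_1>b$ for all $m$. Since $\kappa_m\ge1$ always, Theorem 2 gives the third threshold. ∎

**Corollary 2.** Dividing (3) by $\kappa_k^2$ gives $\Pr(\kappa_k\le B<\kappa_{k-1})<\alpha$. If $\alpha\le1/m$, then $\Pr(B\ge\kappa_m)<1$, so $b<\kappa_m$.

If $\alpha>1/m$, let $B=\xi R^J$, where $\xi$ is uniform on $[1,2]$ and $J$ is independent and uniform on $\{1,\dots,m\}$. Put $u_k=R^{m-k+1}/2$. If $k=1$ or $\kappa_{k-1}<u_{k-1}$, then for large $R$
$$\frac{V(u_k,\kappa_{k-1})}{u_k^2}\le\frac4{R^2}+\frac1\alpha\Big(\frac1m+\frac{16}{R^2}\Big)<1,$$
so $\kappa_k<u_k$. By induction, $\kappa_m+\sqrt\theta<R/2+1<R=b$. ∎

## E Proof of Theorem 3

Note that $\alpha>1$, because $\kappa$ is finite. We use a duality certificate of the kind that links the Lasso and the Dantzig selector (James *et al.*, 2009).

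Let $\hat\beta$ be feasible and supported in $D$, where $X_D$ has full column rank. Let $z\in\{\pm1\}^D$ satisfy $z_j\hat\beta_j\ge0$ and $c_j=w_jz_j$ on $D$. Suppose that
$$\big|x_j^\top X_{D\setminus\{j\}}G_{D\setminus\{j\}}^{-1}z_{D\setminus\{j\}}\big|<1\qquad\text{for all }j\le p.\tag{11}$$
Then $\hat\beta$ is the unique solution. To see this, note that for $j\in D$ and any vector $y$, block inversion shows that $(G_D^{-1}y)_j$ is a positive multiple of
$$y_j-x_j^\top X_{D\setminus\{j\}}G_{D\setminus\{j\}}^{-1}y_{D\setminus\{j\}}.\tag{12}$$
So $\mu=G_D^{-1}z$ has signs $z$, and $|x_j^\top X_D\mu|<1$ for $j\notin D$. Every feasible $\tilde\beta$ satisfies
$$\|\tilde\beta\|_1\ge\mu^\top X_D^\top X\tilde\beta\ge\mu^\top X_D^\top Y-\sum_{j\in D}w_j|\mu_j|=\|\hat\beta\|_1.$$
Equality forces $\tilde\beta$ to be supported in $D$, with the same covariances as $\hat\beta$ there. Hence $\tilde\beta=\hat\beta$.

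From now on, let $\hat\beta$ be the Lasso on $\mathcal T$, with model $A$ and signs $z$. For each $j\le p$ put $U=\mathcal T\setminus\{j\}$, $A'=A\setminus\{j\}$, and
$$d_1=X_{A'}G_{A'}^{-1}z_{A'},\qquad d_2=X_UG_U^{-1}\mathbf 1,\qquad d_3=\lambda X_UG_U^{-1}\mathbf 1_{U\setminus A}.$$
We claim that, for fixed $\eta>0$, with probability tending to one,
$$|x_j^\top d_1|<1,\qquad|x_j^\top d_2|<1,\qquad|x_j^\top d_3|<\eta L\qquad\text{for all }j.\tag{13}$$

By (4), $\|d_1\|^2$ and $\|d_2\|^2$ are at most $(1+o(1))S$. Since $\ell<b$, Lemma 2 gives $\|d_3\|=o(\sqrt n)$. For a noise variable, all three vectors are independent of $x_j$, so each inequality fails with probability at most $p^{-\alpha+o(1)}$. The same argument covers $d_2$ for a signal variable.

It remains to treat $d_1$ and $d_3$ for $j\in\mathcal T$. The pair $(A',z_{A'})$ is the signed model of the Lasso on $U$ with response $Y-hx_j$, evaluated at $h=\hat\beta_j$. Call $h$ *bad* if the vectors $d_1,d_3$ formed from that Lasso violate (13).

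For a fixed $h=O(L)$, the response $Y-hx_j$ follows our model with $\beta_j-h$ in place of $\beta_j$. Lemma 2 and (5) need only that this coefficient is $O(L)$. They show that $x_j^\top d_1$ has conditional mean $O(1/L)$ and variance at most $(1+o(1))S/n$, and that $x_j^\top d_3=o(L)$ w.o.p. So $h$ is bad with probability at most $p^{-\alpha+o(1)}$, uniformly over $|h|\le CL$. This covers $h=0$. By Fubini's theorem, the bad part of $[-CL,CL]$ has expected length at most $p^{-\alpha+o(1)}$.

Now condition on $X$ and $\Pi_U\varepsilon$, which determine the bad set. If $r_h$ is the Lasso residual for the response $Y-hx_j$, then
$$x_j^\top r_h=\xi-\phi(h),\qquad\xi=x_j^\top(I-\Pi_U)\varepsilon,$$
where the function $\phi$ is determined by the conditioning. It is continuous and piecewise linear, with slopes of the form $\|(I-\Pi_D)x_j\|^2$ for $D\subset U$. When $\|G_{\mathcal T}-I\|\le1/2$, these slopes and the variance of the normal variable $\xi$ all lie in $[1/2,2]$. If $\hat\beta_j\ne0$, then $\hat\beta_j=\phi^{-1}(\xi\pm\lambda)$. Apart from its atom at zero, $\hat\beta_j$ therefore has a conditional density bounded by a constant. Also, $|\hat\beta_j|\le2(|x_j^\top r_0|+\lambda)\le CL$ with probability $1-O(p^{-\alpha})$ for large $C$, by Lemma 4(a). Thus $\hat\beta_j$ is bad with probability at most $p^{-\alpha+o(1)}$. Since $\alpha>1$, a union bound proves (13).

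Because $1<\ell<b-\sqrt\theta$, Lemma 4(b) shows that for small $\eta$, with probability tending to one,
$$x_j^\top(I-\Pi_U)Y>(\ell+\eta)L\quad(j\in\mathcal T),\qquad|x_j^\top(I-\Pi_{\mathcal T})Y|<(\ell-\eta)L\quad(j\notin\mathcal T).\tag{14}$$
Because $\ell^2>1+\ell^2/\alpha$, Lemma 4(a) shows likewise that all noise covariances of $\hat\beta$ are below $\lambda$ in absolute value. We now apply the certificate three times.

At $s=0$, take $D=A$. The bound on $d_1$ gives (11), so the Dantzig selector equals $\hat\beta$, and $\mathcal A_1=A$.

At $s=\lambda$, take $D=\mathcal T$, all signs positive, and the candidate $G_{\mathcal T}^{-1}(X_{\mathcal T}^\top Y-\lambda\mathbf 1_{\mathcal T\setminus A})$. By (12), its $j$th coefficient is a positive multiple of
$$x_j^\top(I-\Pi_U)Y+x_j^\top d_3-\lambda1\{j\notin A\},$$
which is positive by (13) and (14). Its noise covariances are $x_j^\top(I-\Pi_{\mathcal T})Y+x_j^\top d_3$, which are below $\lambda$ in absolute value. The bound on $d_2$ gives (11). So the candidate is the unique solution, its support is $\mathcal T$, and $\mathcal A_2=\mathcal T\setminus A$.

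At $s=2\lambda$ we have $w_j=0$ on $\mathcal T$. The same argument, without the terms involving $\mathbf 1_{\mathcal T\setminus A}$, certifies the least squares fit on $\mathcal T$. ∎

## References

Candes, E. and Tao, T. (2007). The Dantzig selector: Statistical estimation when p is much larger than n. *Annals of Statistics* **35**, 2313–2351.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 317–366. North-Holland.

Donoho, D. L., Tsaig, Y., Drori, I., and Starck, J.-L. (2012). Sparse solution of underdetermined systems of linear equations by stagewise orthogonal matching pursuit. *IEEE Transactions on Information Theory* **58**, 1094–1121.

Dossal, C., Chabanol, M.-L., Peyré, G., and Fadili, J. (2012). Sharp support recovery from noisy random measurements by $\ell_1$-minimization. *Applied and Computational Harmonic Analysis* **33**, 24–43.

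Fletcher, A. K. and Rangan, S. (2012). Orthogonal matching pursuit: A Brownian motion analysis. *IEEE Transactions on Signal Processing* **60**, 1010–1021.

Fletcher, A. K., Rangan, S., and Goyal, V. K. (2012). Ranked sparse signal support detection. *IEEE Transactions on Signal Processing* **60**, 5919–5931.

Genovese, C., Jin, J., Wasserman, L., and Yao, Z. (2012). A comparison of the lasso and marginal regression. *Journal of Machine Learning Research* **13**, 2107–2143.

James, G. M., Radchenko, P., and Lv, J. (2009). DASSO: Connections between the Dantzig selector and lasso. *Journal of the Royal Statistical Society, Series B* **71**, 127–142.

Javanmard, A. and Montanari, A. (2018). Debiasing the lasso: Optimal sample size for Gaussian designs. *Annals of Statistics* **46**, 2593–2622.

Ji, P. and Jin, J. (2012). UPS delivers optimal phase diagram in high-dimensional variable selection. *Annals of Statistics* **40**, 73–103.

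Joseph, A. (2013). Variable selection in high-dimension with random designs and orthogonal matching pursuit. *Journal of Machine Learning Research* **14**, 1771–1800.

Joseph, A. and Barron, A. R. (2014). Fast sparse superposition codes have near exponential error probability for R < C. *IEEE Transactions on Information Theory* **60**, 919–942.

Liu, J., Wonka, P., and Ye, J. (2012). A multi-stage framework for Dantzig selector and LASSO. *Journal of Machine Learning Research* **13**, 1189–1219.

Meinshausen, N. (2007). Relaxed lasso. *Computational Statistics and Data Analysis* **52**, 374–393.

Ndaoud, M. and Tsybakov, A. B. (2020). Optimal variable selection and adaptive noisy compressed sensing. *IEEE Transactions on Information Theory* **66**, 2517–2532.

Radchenko, P. and James, G. M. (2008). Variable inclusion and shrinkage algorithms. *Journal of the American Statistical Association* **103**, 1304–1315.

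Roy, S., Tewari, A., and Zhu, Z. (2022). High-dimensional variable selection with heterogeneous signals: A precise asymptotic perspective. arXiv:2201.01508.

Su, W., Bogdan, M., and Candès, E. (2017). False discoveries occur early on the lasso path. *Annals of Statistics* **45**, 2133–2150.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *Journal of the Royal Statistical Society, Series B* **58**, 267–288.

Tropp, J. A. and Gilbert, A. C. (2007). Signal recovery from random measurements via orthogonal matching pursuit. *IEEE Transactions on Information Theory* **53**, 4655–4666.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory* **55**, 2183–2202.

Zhang, T. (2013). Multi-stage convex relaxation for feature selection. *Bernoulli* **19**, 2277–2293.
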